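\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,compress]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{restate}[2]{\par\medskip\noindent\textbf{#1 (#2).}\itshape}{\par}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}[1]{\epsilon_{\gD_{#1}}}
\newcommand{\emp}[1]{\widehat{\epsilon}_{\gD_{#1}}}
\newcommand{\hdiv}{d_{\gH\Delta\gH}}

\title{A Short Proof of the Unified Generalization Bound for\\ Domain Incremental Learning with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A domain incremental learner must stay accurate on every domain it has met, although it keeps only a few examples from the earlier ones. Shi and Wang bounded its total error by one inequality that covers replay and two kinds of distillation. Their proof passes through five lemmas, including two uniform convergence arguments that must then be merged. We derive the bound from a single exponential moment, estimated by swapping each data point with an independent copy. The proof needs no tail symmetrization lemma, no Hoeffding or McDiarmid inequality, and no merging step. It improves the constants, and it allows the history model to have been trained on the stored examples. We also show that the coefficients in the bound may be fitted to the data when there are not too many domains, but not in general.
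\end{abstract}

\section{Introduction}

In domain incremental learning, distributions $\gD_1,\gD_2,\dots$ are presented in turn. At time $t$ the learner holds a large sample from $\gD_t$, a small memory of each earlier domain, and its previous model $H_{t-1}$. It seeks a model $h$ with small total error $\sum_{i\le t}\err{i}(h)$. To limit forgetting, it can replay the stored labels, imitate $H_{t-1}$ on the memory, or imitate $H_{t-1}$ on the current sample.

The main theorem of Shi and Wang~\cite[Theorem~3.4]{shi} bounds the total error for any mixture of these three strategies. Three of their lemmas compare population errors. A fourth gives uniform convergence for several domains with one target function each, and a fifth gives it for one domain with several target functions. Each of the last two uses tail symmetrization, Hoeffding's inequality and Sauer's lemma. The theorem needs several domains with two targets each, and that combined argument is left to the reader. Moreover, both lemmas fix their targets in advance, whereas $H_{t-1}$ was trained on data that include the memory.

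We avoid this division by working with individual data points. Each point contributes one bounded loss, determined by the two bits $h(x)$ and $H_{t-1}(x)$. It does not matter that different points have different distributions, weights or targets, because a point is only ever exchanged with its own independent copy. Our contributions are these:
\begin{itemize}
\item We prove the theorem from one short inequality (Lemma~\ref{lem:swap}) and Sauer's counting lemma. Both are proved here.
\item The same proof is uniform over $h$ and $H_{t-1}$, and it lowers the two constants $8,8$ of the original to $4,2$ (Theorem~\ref{thm:main}).
\item Separately from that proof, we give a sufficient condition for choosing the coefficients after seeing the data, and a counterexample showing that some condition is needed (Sec.~\ref{sec:adaptive}).
\end{itemize}

\section{Related Work}

\textbf{Domain Adaptation and Domain Incremental Learning.}
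The unified bound and its three-way decomposition of the error are due to Shi and Wang~\cite{shi}, who build on the $\gH\Delta\gH$-divergence of Ben-David et al.~\cite{bendavid}. The first, deterministic step of our proof is theirs in condensed form; what we replace is the probabilistic part. Later analyses of replay give information-theoretic bounds~\cite{wenreplay,gong} or recovery guarantees~\cite{peng}, which are different statements. We know of no later proof of the unified bound itself.

\textbf{Uniform Convergence.}
Ghost samples go back to Vapnik and Chervonenkis~\cite{vc}, and the counting lemma to~\cite{vc,sauer,shelah}. Weighted multi-domain risks are now often handled through Rademacher complexity~\cite{zhang,konstantinov,wendarn}. The textbook form of that route~\cite{mohri} combines McDiarmid's inequality, symmetrization in expectation and Massart's finite-class lemma~\cite{massart}, and it could be adapted to the present problem. However, Massart's lemma is itself proved by bounding a maximum by a sum of exponentials. Doing this before any expectation is taken already gives a tail bound, so McDiarmid's inequality can be dropped.

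Symmetrizing inside a convex function is classical~\cite[Sec.~2.3]{vdvw}. Closest to our argument is the work of Catoni~\cite{catoni}, who averages exponential moments over coordinate exchanges to obtain VC bounds for non-identically distributed data. He treats the unweighted 0-1 loss and uses exchangeable priors to obtain variance-sensitive bounds. Lemma~\ref{lem:swap} is a stripped-down, weighted form of that technique, and we claim no novelty for the technique. Our point is that one application of it proves the whole unified bound. Sec.~\ref{sec:adaptive} also uses the Gaussian method of mixtures~\cite{delapena}.

\section{Theory: One Inequality for All Domains}

This section fixes the setting, states the swap inequality, and then states the unified bound that follows from it. \textbf{Complete proofs are in Appendix~\ref{app:proofs}.}

\textbf{Problem Setting and Notation.}
We use the setting of~\cite{shi}. Domain $i\le t$ has an input distribution $\gD_i$ and a labeling function $f_i$ with values in $\{0,1\}$. The learner holds $n_i\ge1$ points from $\gD_i$, where $n_t=N_t$ is the size of the current sample and $n_i=\widetilde N_i$ is the size of the memory for $i<t$. All $N=\sum_{i\le t}n_i$ points are independent, as they are when each memory is a uniformly random subsample of its domain's i.i.d.\ data. For binary functions $h,\varphi$, let
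\[
\err{i}(h,\varphi)\triangleq\Pr_{x\sim\gD_i}[h(x)\ne\varphi(x)],
\]
and let $\emp{i}(h,\varphi)$ be the corresponding frequency among the $n_i$ points. We omit $\varphi$ when it equals $f_i$. The current model $h$ and the history model $H=H_{t-1}$ belong to a class $\gH$ of binary functions of VC dimension $d$, and
\[
\hdiv(\gD_i,\gD_t)\triangleq2\sup_{h,h'\in\gH}\bigl|\err{i}(h,h')-\err{t}(h,h')\bigr|.
\]
The coefficients $\Omega=\{\alpha_i,\beta_i,\gamma_i\}_{i<t}$ are nonnegative, with $\alpha_i+\beta_i+\gamma_i=1$. Logarithms are natural, $\delta\in(0,1)$, and we make the usual measurability assumptions, which hold for any countable class of measurable functions.

As in~\cite{shi}, the number of labelings of $2N$ points by $\gH$ is bounded by
\[
K\triangleq(2eN/d)^d.
\]
We take $1\le d\le 2N$, the standard range for this estimate, and use nothing else about $d$.\footnote{The range is left implicit in~\cite{shi}, but some restriction is necessary. Let $t=1$, $f_1=0$ and $d=\lfloor2eN\rfloor$, with $\gD_1$ uniform on $d$ shattered points. Some $h$ has empirical error $0$ and true error at least $1/2$. Yet $d\log(2eN/d)\le2eN-d<1$, so the claimed bound tends to $0$ as $N\to\infty$.}

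\subsection{A Swap Inequality for Independent Points}

\begin{lemma}[\textbf{Swap Inequality}]\label{lem:swap}
Let $x_1,\dots,x_N$ be independent. For each index $\theta$ and each $j\le N$, let $\ell_j^\theta$ be a function with values in an interval of length $c_j$. Suppose that for any two sequences $z,z'$ of $N$ inputs, the set
\[
U(z,z')\triangleq\Bigl\{\bigl(\ell_j^\theta(z'_j)-\ell_j^\theta(z_j)\bigr)_{j\le N}\ :\ \theta\Bigr\}\subset\mathbb{R}^N
\]
has at most $R$ elements. Then $Z_\theta\triangleq\sum_j\bigl[\E\ell_j^\theta(x_j)-\ell_j^\theta(x_j)\bigr]$ satisfies
\[
\E\sup_\theta e^{Z_\theta}\le R\exp\Bigl(\tfrac12\sum\nolimits_jc_j^2\Bigr).
\]
\end{lemma}

Lemma~\ref{lem:swap} lets every point have its own distribution and its own loss. It therefore handles several domains and several targets at once.

\subsection{The Unified Generalization Bound}

The bound consists of an error term $G$ and a sample-size term $V$:
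\begin{align*}
G(h,H,\Omega)&\triangleq\sum_{i<t}\bigl[\gamma_i\emp{i}(h)+\alpha_i\emp{i}(h,H)\bigr]+\emp{t}(h)+\Bigl(\sum_{i<t}\beta_i\Bigr)\emp{t}(h,H)\\
&\qquad+\frac12\sum_{i<t}\beta_i\hdiv(\gD_i,\gD_t)+\sum_{i<t}(\alpha_i+\beta_i)\err{i}(H),\\
V(\Omega)&\triangleq\frac{(1+\sum_{i<t}\beta_i)^2}{N_t}+\sum_{i<t}\frac{(\gamma_i+\alpha_i)^2}{\widetilde N_i}.
\end{align*}

\begin{theorem}[\textbf{Unified Bound}]\label{thm:main}
Fix any coefficients $\Omega$. With probability at least $1-\delta$, simultaneously for all $h,H\in\gH$,
\begin{align}
\sum_{i=1}^t\err{i}(h)
&\le G(h,H,\Omega)+\sqrt{V(\Omega)\Bigl(4d\log\frac{2eN}{d}+2\log\frac1\delta\Bigr)}\label{eq:new}\\
&\le G(h,H,\Omega)+\sqrt{V(\Omega)\Bigl(8d\log\frac{2eN}{d}+8\log\frac2\delta\Bigr)}\ \triangleq\ g(h,H,\Omega).\label{eq:old}
\end{align}
\end{theorem}

Eqn.~\ref{eq:old} with $H=H_{t-1}$ is Theorem~3.4 of~\cite{shi}. Since one event covers all pairs $(h,H)$, both models may depend on the data in any way. Table~\ref{tab:routes} compares the ingredients of the three routes.

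\begin{table}[h]
\centering\small
\caption{\textbf{What each route needs}, beyond Sauer's lemma and the deterministic error decomposition, which all three share.}\label{tab:routes}
\smallskip
\begin{tabular}{lp{0.68\linewidth}}
\toprule
Route & Probabilistic ingredients\\
\midrule
Shi and Wang~\cite{shi} & Tail symmetrization and Hoeffding's inequality, in each of two uniform convergence lemmas; then a step merging the two\\
Rademacher~\cite{mohri} & McDiarmid's inequality; symmetrization in expectation; Massart's lemma\\
This paper & One exponential moment, using Jensen's and Markov's inequalities and $\cosh s\le e^{s^2/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Extension: Choosing the Coefficients from the Data}\label{sec:adaptive}

In Theorem~\ref{thm:main}, as in the original proof, the good event depends on $\Omega$. Corollary~3.4.1 of~\cite{shi} goes on to bound the total error by $\min_\Omega g(h,H,\Omega)$, where the minimizer depends on the data. Lemma~\ref{lem:swap} justifies this step in a wide range.

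\begin{proposition}[\textbf{Adaptive Coefficients}]\label{prop:adaptive}
With probability at least $1-\delta$, simultaneously for all $h,H\in\gH$ and all $\Omega$,
\begin{equation}\label{eq:adaptive}
\sum_{i=1}^t\err{i}(h)\le G(h,H,\Omega)+\sqrt{\frac83\,V(\Omega)\log\frac{4^tK^2}{\delta}}.
\end{equation}
If $4^t\le K$, for instance if $t\le d\le N$, the right side is at most $g(h,H,\Omega)$.
\end{proposition}

Proposition~\ref{prop:adaptive} shows that the original constants leave room for fitting $\Omega$ when $t$ is moderate. When $t$ is large, a learner can exploit the bound by discarding exactly those memories on which it errs.

\begin{proposition}[\textbf{Failure for Many Domains}]\label{prop:fail}
Fix $\delta$. There is a sequence of problems with $d=1$ and $t\to\infty$, with fixed $h,H\in\gH$, for which $\sum_{i\le t}\err{i}(h)>\min_\Omega g(h,H,\Omega)$ with probability tending to $1$.
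\end{proposition}

Thus fixing $\Omega$ in Theorem~\ref{thm:main} is not a weakness of our proof: the version that is uniform over $\Omega$ for every $t$ is false.

\section{Conclusion}

We have derived the unified bound of Shi and Wang from one exponential moment. The shorter argument also gives smaller constants and covers a history model trained on the memory. It shares one limitation with the original: the stored points must be independent draws from their domains. If exemplars are selected by their content, a swap need not preserve the distribution of the data, and a different argument is required.

\appendix
\section*{\Large Appendix}

Sec.~\ref{app:main} contains the entire proof of Theorem~\ref{thm:main}. Sec.~\ref{app:ext} proves the two propositions, on which the theorem does not depend.

\section{Proofs of Lemmas, Theorem, and Propositions}\label{app:proofs}

\subsection{The Unified Bound}\label{app:main}

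We begin with the counting lemma, which~\cite{shi} quotes. We include the standard induction so that no step rests on a citation.

\begin{lemma}[\textbf{Sauer's Lemma}~\cite{vc,sauer,shelah}]\label{lem:sauer}
The class $\gH$ labels any list of $2N$ inputs in at most $K$ ways.
\end{lemma}
\begin{proof}
Let $0<r\le1$. We show by induction on $m$ that if $A\subseteq\{0,1\}^m$ shatters no set of more than $k$ coordinates, then $|A|\le r^{-k}(1+r)^m$. If $m=0$ or $k=0$, then $|A|\le1$. Otherwise delete the last coordinate. Let $A'$ be the set of strings obtained, and $A''$ the set of those obtained twice. A set shattered by $A'$ is shattered by $A$. A set shattered by $A''$ is shattered by $A$ even with the last coordinate added. Hence
\[
|A|=|A'|+|A''|\le(r^{-k}+r^{-(k-1)})(1+r)^{m-1}=r^{-k}(1+r)^m.
\]
Take $k=d$, $m=2N$ and $r=d/m$, and use $(1+r)^m\le e^d$.
\end{proof}

\begin{restate}{Lemma~\ref{lem:swap}}{Swap Inequality}
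If the $x_j$ are independent, each $\ell_j^\theta$ has values in an interval of length $c_j$, and $|U|\le R$ everywhere, then $\E\sup_\theta e^{Z_\theta}\le R\exp(\frac12\sum_jc_j^2)$.
\end{restate}
\begin{proof}
Let $x'$ be an independent copy of $x=(x_1,\dots,x_N)$, and write $U=U(x,x')$. For every $\theta$, Jensen's inequality gives
\[
e^{Z_\theta}\le\E_{x'}\prod_je^{\ell_j^\theta(x'_j)-\ell_j^\theta(x_j)}\le\E_{x'}\sum_{u\in U}\prod_je^{u_j},
\]
and the right side does not involve $\theta$. Swapping $x_j$ with $x'_j$ preserves the law of $(x,x')$ and negates the $j$th coordinate of every vector in $U$. So $\E\sum_{u\in U}\prod_je^{\pm u_j}$ has the same value for all $2^N$ choices of signs. Averaging over these choices,
\[
\E\sup_\theta e^{Z_\theta}\le\E\sum_{u\in U}\prod_j\cosh u_j\le R\prod_je^{c_j^2/2}.
\]
The last step uses $|u_j|\le c_j$ and $\cosh s\le e^{s^2/2}$, which holds term by term because $(2k)!\ge2^kk!$.
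\end{proof}

\begin{restate}{Theorem~\ref{thm:main}}{Unified Bound}
For fixed $\Omega$, with probability at least $1-\delta$, Eqns.~\ref{eq:new} and~\ref{eq:old} hold for all $h,H\in\gH$.
\end{restate}
\begin{proof}
For $i<t$, the triangle inequality and the definition of $\hdiv$ give
\[
\err{i}(h)\ \le\ \err{i}(h,H)+\err{i}(H)\ \le\ \err{t}(h,H)+\tfrac12\hdiv(\gD_i,\gD_t)+\err{i}(H).
\]
So $\err{i}(h)$ is at most the average of these three expressions with weights $\gamma_i,\alpha_i,\beta_i$. Sum over $i<t$, add $\err{t}(h)$, and subtract $G$. With the conventions $\gamma_t\triangleq1$, $\alpha_t\triangleq\sum_{i<t}\beta_i$ and $\Delta_i\triangleq\err{i}-\emp{i}$, the result is
\begin{equation}\label{eq:reduce}
\sum_{i=1}^t\err{i}(h)-G(h,H,\Omega)\ \le\ \sum_{i=1}^t\bigl[\gamma_i\Delta_i(h,f_i)+\alpha_i\Delta_i(h,H)\bigr]\ \triangleq\ \Delta(h,H).
\end{equation}

List the data as $x_1,\dots,x_N$, and let $\theta=(h,H)$ and $\lambda>0$. If $x_j$ comes from domain $i$, put
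\[
\ell_j^\theta(x)=\frac{\lambda}{n_i}\bigl(\gamma_i\one_{h(x)\ne f_i(x)}+\alpha_i\one_{h(x)\ne H(x)}\bigr),\qquad c_j=\frac{\lambda(\gamma_i+\alpha_i)}{n_i}.
\]
Then $Z_\theta=\lambda\Delta(h,H)$ and $\sum_jc_j^2=\lambda^2V$, where $V=V(\Omega)>0$. A vector in $U$ is determined by the labels that $h$ and $H$ give to $2N$ inputs, so $|U|\le K^2$ by Lemma~\ref{lem:sauer}. Take $\rho=\sqrt{2V\log(K^2/\delta)}$ and $\lambda=\rho/V$. By Markov's inequality and Lemma~\ref{lem:swap},
\[
\Pr\Bigl[\sup_{h,H}\Delta(h,H)>\rho\Bigr]\le K^2e^{\lambda^2V/2-\lambda\rho}=K^2e^{-\rho^2/(2V)}=\delta.
\]
Since $\rho$ is the square root in Eqn.~\ref{eq:new}, that bound follows from Eqn.~\ref{eq:reduce}. Eqn.~\ref{eq:old} only enlarges the constants.
\end{proof}

\subsection{Data-Dependent Coefficients}\label{app:ext}

\begin{restate}{Proposition~\ref{prop:adaptive}}{Adaptive Coefficients}
With probability at least $1-\delta$, Eqn.~\ref{eq:adaptive} holds for all $h,H,\Omega$. Its right side is at most $g(h,H,\Omega)$ when $4^t\le K$.
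\end{restate}
\begin{proof}
Let $\theta$ consist of $h$, $H$, and a choice of target $\varphi_i\in\{f_i,H\}$ for each $i\le t$. Define $y^\theta\in\mathbb{R}^t$ by $y_i^\theta=\sqrt{n_i}\,\Delta_i(h,\varphi_i)$. For $a\in\mathbb{R}^t$, apply Lemma~\ref{lem:swap} with $\ell_j^\theta(x)=a_i\one_{h(x)\ne\varphi_i(x)}/\sqrt{n_i}$ for the points of domain $i$. Here $R=2^tK^2$ and $\sum_jc_j^2=\|a\|^2$, so
\[
\E\sup_\theta e^{\langle a,y^\theta\rangle}\le2^tK^2e^{\|a\|^2/2}.
\]
Integrate over $a\sim\mathcal N(0,\frac34I_t)$. Since $\E_ae^{\langle a,y\rangle}=e^{3\|y\|^2/8}$ and $\E_ae^{\|a\|^2/2}=2^t$, and since $\sup_\theta\E_a\le\E_a\sup_\theta$, we obtain
\[
\E\sup_\theta e^{3\|y^\theta\|^2/8}\le4^tK^2.
\]
By Markov's inequality, with probability at least $1-\delta$ every $\theta$ satisfies $\|y^\theta\|^2\le\frac83\log(4^tK^2/\delta)$.

Given $h,H,\Omega$, choose each $\varphi_i$ to maximize $\Delta_i(h,\varphi_i)$. By Cauchy--Schwarz,
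\[
\Delta(h,H)\le\sum_{i=1}^t\frac{\gamma_i+\alpha_i}{\sqrt{n_i}}\,y_i^\theta\le\sqrt{V(\Omega)}\,\|y^\theta\|.
\]
With Eqn.~\ref{eq:reduce}, this proves Eqn.~\ref{eq:adaptive}. If $4^t\le K$, then $\frac83\log(4^tK^2/\delta)\le8\log K+8\log(2/\delta)$, which gives the comparison with $g$. Finally, $t\le d\le N$ implies $K\ge(2e)^d\ge4^t$.
\end{proof}

\begin{restate}{Proposition~\ref{prop:fail}}{Failure for Many Domains}
For fixed $\delta$, there are problems with $d=1$ in which the total error exceeds $\min_\Omega g(h,H,\Omega)$ with probability tending to $1$ as $t\to\infty$.
\end{restate}
\begin{proof}
Let every $\gD_i$ be uniform on $\{0,1\}$, with $f_i(x)=x$. Let $\gH$ consist of the two constant functions, and take $h=H=0$. Then $d=1$, the total error is $t/2$, and all divergences and all disagreements between $h$ and $H$ vanish.

Let $N_t=t$, and store one point $x_i$ from each domain $i<t$, so that $N<2t$ and $\emp{i}(h)=x_i$. Choose $(\alpha_i,\beta_i,\gamma_i)=(0,x_i,1-x_i)$, and put $b=\sum_{i<t}x_i\le t-1$. Every replay term $\gamma_i\emp{i}(h)$ is zero, so
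\[
G\le1+\frac b2,\qquad V=\frac{(1+b)^2}{t}+(t-1-b)\le t,\qquad g\le1+\frac b2+\sqrt{8t\log\frac{8et}{\delta}}.
\]
By the law of large numbers, the last bound divided by $t$ tends to $1/4$ in probability, while the total error divided by $t$ equals $1/2$.
\end{proof}

\end{document}
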